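# Memory and Model Error in Model Correcting Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, how much model error Model Correcting Value Iteration (MoCoVI) tolerates. The algorithm corrects an approximate model so that it agrees with the true dynamics on the last $d$ value functions. Let $\epsilon^2$ be the worst-case KL error of the model. Convergence was known for $\epsilon$ of order $1-\gamma$. We prove it for $\epsilon<\sqrt{1-\gamma}/10$, in both policy evaluation and control. We then show that no amount of memory improves this order. For every $d$ and every $\gamma\ge0.9$, there is a model with $\epsilon\le7\sqrt{1-\gamma}$ on which MoCoVI oscillates forever with constant relative error, although it first comes exponentially close in $d$ to the true value function. The cause is the sliding window. In policy evaluation, erasing the memory every $d$ iterations gives a tolerance that grows without bound with $d$.

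## 1 Introduction

An agent that plans in an approximate model inherits the errors of that model. Rakhsha, Kemertas, Ghavamzadeh and Farahmand (2024) proposed to repair the model with a few next-state expectations under the true dynamics. Their algorithm, MoCoVI, finds the dynamics closest to the model that give the right expectations for the last $d$ value functions, plans in these dynamics, and repeats. We call $d$ the *memory*.

Their analysis guarantees convergence when the model error $\epsilon$ is of order $1-\gamma$. The same condition appears for Operator Splitting Value Iteration (Rakhsha et al., 2022). Their rate also contains a problem-dependent factor that can shrink with $d$, and their experiments show convergence under large errors, with robustness improving in $d$. This leads us to ask: *How much model error can MoCoVI tolerate, and how much more does a longer memory buy?*

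We show that the tolerance is $\Theta(\sqrt{1-\gamma})$, uniformly in $d$. One value function of memory already achieves this order (Section 3), and any finite memory fails at a constant multiple of it (Section 4). The failure occurs with exact queries and with the zero initialization used in the original experiments. Section 5 shows that a variant which periodically discards its constraints avoids this barrier in policy evaluation.

To our knowledge, the original analysis is the only earlier one of MoCoVI. Later work in the same query model, such as Implicit-Euler Value Iteration (2026), studies different iterations. The closest negative result we know concerns another windowed method: Mai and Johansson (2020) showed that Anderson acceleration with memory one can cycle. Our difficulty is to defeat every memory length with a model error that does not grow with it.

## 2 Background

We consider a finite discounted MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ and an approximate model $\hat P$. Define

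$$H=\frac1{1-\gamma},\qquad V_{\max}=H\|r\|_\infty,\qquad \epsilon^2=\max_{x,a}D_{\rm KL}\big(P(\cdot|x,a)\,\|\,\hat P(\cdot|x,a)\big),\qquad \eta=\epsilon\sqrt H .$$

We assume $\epsilon<\infty$. We write $V^*$ for the target value function in both Control and Policy Evaluation (PE). A *query* at $\phi:\mathcal X\to\mathbb R$ returns $P\phi$.

### 2.1 Maximum entropy model correction

Given basis functions $\phi_1,\dots,\phi_d$, the corrected model is

$$\bar P(\cdot|x,a)=\arg\min_q\big\{D_{\rm KL}(q\,\|\,\hat P(\cdot|x,a)):\ q\phi_i=(P\phi_i)(x,a)\text{ for all }i\big\}.\tag{P1}$$

For inexact answers $\psi_i\approx P\phi_i$, the regularized form (P2) replaces the constraints by the penalty $\beta^{-2}\sum_i(q\phi_i-\psi_i(x,a))^2$.

Let $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $h^2\le D_{\rm KL}$. If $\bar p$ solves (P1) for the model row $\hat p$, then every feasible $q$ satisfies $D_{\rm KL}(q\|\hat p)\ge D_{\rm KL}(q\|\bar p)+D_{\rm KL}(\bar p\|\hat p)$ (Csiszár, 1975). Hence the following hold in every row.

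- **(F1)** $\bar PU=PU$ for every $U$ in the span of the basis functions.
- **(F2)** $h(P,\bar P)\le\epsilon$.
- **(F3)** If $\bar P_1,\bar P_2,\dots$ come from increasing sets of basis functions, then $\sum_jh^2(\bar P_j,\bar P_{j+1})\le\epsilon^2$.

By convexity of $h^2$, these facts survive averaging over the actions of a fixed policy. Our convergence proofs use nothing else about the correction, so we treat PE as an MDP with one action.

### 2.2 Model correcting value iteration

At iteration $k\ge0$, MoCoVI solves (P1) with the *window* $V_{k-d},\dots,V_{k-1}$ as its basis. It then computes the value function $V_k$ and policy $\pi_k$ of the corrected model $\bar P_k$, and queries $V_k$. The functions $V_{-d},\dots,V_{-1}$ form the initial basis. *Zero initialization* sets them all to zero.

With exact queries, the analysis of Rakhsha et al. (2024) bounds $\|V_k-V^*\|_\infty$ by $\sqrt2\gamma H\epsilon$ times the distance from $V^*$ to the span of the window. In the worst case, this guarantees convergence for $\epsilon<(1-\gamma)/(\sqrt2\gamma)$.

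## 3 Convergence of MoCoVI

Our first result replaces $H\epsilon$ by $\sqrt H\epsilon$ in the rate.

**Theorem 1.** *Suppose $\eta<1/10$, and let $\rho=5\eta/(1-5\eta)<1$. For any $d\ge1$ and any initial basis, MoCoVI with exact queries satisfies, for all $k\ge0$,*

$$\|V_k-V^*\|_\infty\le\rho^{k+1}V_{\max}.$$

*In Control, it also satisfies $\|V^*-V^{\pi_k}\|_\infty\le6\rho^{k+1}V_{\max}$.*

A wrong transition distribution affects an expectation mainly through the standard deviation of the function, and the variances along a trajectory have a bounded sum. This idea comes from sample complexity analysis (Azar et al., 2013), and Wang et al. (2025) combine it with the Hellinger distance. We apply it to the errors $V_k-V^*$. In Control, their total variance can be large under a poor policy. We therefore measure Bellman residuals under all policies at once, after subtracting part of each policy's suboptimality.

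## 4 The Effect of Memory

Theorem 1 uses only the most recent constraint. We now show that the other $d-1$ constraints can improve it by at most a constant factor.

### 4.1 Exact form

**Theorem 2.** *For every $\gamma\in[0.9,1)$ and $d\ge1$, there is a finite PE problem and a model with $\epsilon\le7\sqrt{1-\gamma}$ such that the following holds. MoCoVI with memory $d$, exact queries and zero initialization eventually repeats every $d+1$ iterations, and*

$$\|V_k-V^*\|_\infty\ge\tfrac1{40}\|V^*\|_\infty>0\qquad\text{for all large }k.$$

*There is also a Control problem with three actions and the same bound on $\epsilon$ in which $\|V^*-V^{\pi_k}\|_\infty\ge\frac1{60}\|V^*\|_\infty>0$ for all large $k$.*

Let $\epsilon^*(\gamma,d)$ be the supremum of the error levels up to which zero-initialized MoCoVI converges to $V^*$ on every finite problem.

**Corollary 1.** *For all $\gamma\in[0.9,1)$ and $d\ge1$, in both PE and Control,*

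$$\tfrac1{10}\sqrt{1-\gamma}\ \le\ \epsilon^*(\gamma,d)\ \le\ 7\sqrt{1-\gamma}.$$

The construction uses an orbit of period $d+1$, so the window contains every phase except the current one. The model predicts false transitions to states whose values spike up or down at certain phases. The constraints remove all of these transitions except the ones that spike now. Spikes of height one in both directions produce an oscillation of height nearly two, which is enough to regenerate the spikes despite discounting.

Using a separate false transition for each phase costs a factor $\log d$ in KL error. To remove it, we let the spikes overlap in a way that cancels exactly on the window. The resulting MDP has exponentially many states in $d$. If the logarithm is allowed, a small example suffices.

**Proposition 1.** *For $\gamma\in[0.9,1)$ and $d\ge3$, there is a PE problem with at most $6d+7$ states, a model with $\epsilon^2\le9(1-\gamma)\log(24d+25)$, and an initial basis from which MoCoVI cycles without converging.*

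Thus a memory of about $|\mathcal X|/6$ can fail. In contrast, $d\ge|\mathcal X|$ always succeeds. Some iterate then lies in the span of its window, and by (F1) this iterate and all later ones equal $V^*$.

### 4.2 Approximate form

Our example relies on exact ties, and (P1) is discontinuous in the basis functions. The regularized algorithm nevertheless follows the same trajectory for any prescribed time.

**Proposition 2.** *Fix a finite PE problem, a model, a memory $d$ and an integer $K$. Let $V_k^\beta$ be the zero-initialized iterates with (P2), when the rewards and all query answers are perturbed arbitrarily by at most $\beta^2$. Then $\max_{k\le K}\|V_k^\beta-V_k\|_\infty\to0$ as $\beta\to0$, uniformly over the perturbations.*

This is a finite-time statement. We do not claim that the periodic orbit is attracting.

## 5 Restarted MoCoVI

Fact (F3) says that corrections with a growing basis have a finite total budget. A sliding window has no such budget, because it drops a constraint whenever it adds one.

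This suggests dropping the constraints all at once. *Restarted MoCoVI* starts from the uncorrected model. At iteration $k\ge1$ it uses the basis $V_{k_0},\dots,V_{k-1}$, where $k_0$ is the largest multiple of $d$ smaller than $k$. This basis is always a subset of the last $d$ iterates.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $m=\lceil C(1+\eta^2)^8\rceil$ and $d\ge m$. In every PE problem, restarted MoCoVI with exact queries satisfies*

$$\|V_k-V^*\|_\infty\le C(1+\eta^2)^3\,2^{-k/(2m)}\,V_{\max}\qquad(k\ge0).$$

For large $d$, restarting therefore tolerates errors of order at least $d^{1/16}\sqrt{1-\gamma}$. We have not optimized the exponent. The use of a telescoping KL budget follows the analysis of totally corrective boosting (Warmuth et al., 2006).

Once $d$ exceeds an absolute constant, restarted MoCoVI solves the PE problems of Theorem 2. Moreover, the two algorithms coincide up to iteration $d$. On those problems, ordinary MoCoVI thus reaches an error of $e^{-\Omega(d)}V_{\max}$ at iteration $d$, and later moves away from $V^*$ permanently.

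## 6 Conclusion

The worst-case tolerance of MoCoVI is of order $\sqrt{1-\gamma}$ for every finite memory. Longer windows can help on particular problems, but they improve this threshold by at most a constant. In PE, restarting turns memory into a guarantee. The exact constant in Corollary 1, the existence of attracting cycles at this error level, and the tolerance of restarting in Control remain open.

## References

- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- *Implicit-Euler Value Iteration: Long-Horizon Planning via Stable Integration of the Bellman Residual Flow*. arXiv:2612.12052, 2026.
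- V. V. Mai and M. Johansson. Anderson acceleration of proximal gradient methods. *ICML*, 2020.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh and A.-m. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024. arXiv:2311.17855.
- A. Rakhsha, A. Wang, M. Ghavamzadeh and A.-m. Farahmand. Operator splitting value iteration. *NeurIPS*, 2022.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.
- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.
- M. K. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.

## A List of appendices

- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2 and Propositions 1 and 2.
- Appendix D proves Theorem 3.

## B Proofs for Section 3

We begin with two lemmas. Let $\sigma_p(f)$ be the standard deviation of $f$ under $p$. For a stochastic matrix $Q$, we take $\sigma_Q(f)$ row by row and write $G_Q=(I-\gamma Q)^{-1}$. Inequalities between functions are pointwise.

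**Lemma 1.** *If $h(p,q)\le\delta$ and $\|f\|_\infty\le M$, then*

$$|(q-p)f|\le2\delta\,\sigma_p(f)+2\delta^2M,\qquad \sigma_q(f)\le\sigma_p(f)+2\delta M.$$

**Proof.** Let $f_0=f-pf$, so that $|f_0|\le2M$. For the first bound, apply $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ to $f_0$ and use Cauchy–Schwarz. For the second, $\sigma_q(f)\le\|\sqrt qf_0\|_2\le\|\sqrt pf_0\|_2+2M\delta$. ∎

**Lemma 2.** *If $\|f\|_\infty\le M$ and $f\ge\gamma Qf-\ell$ with $\ell\ge0$, then*

$$G_Q\big(\gamma\sigma_Q^2(f)\big)\le M^2+4M\,G_Q\ell,\qquad G_Q\big(\gamma\sigma_Q(f)\big)\le\sqrt H\sqrt{M^2+4M\,G_Q\ell}.$$

**Proof.** Let $u=M-f\in[0,2M]$. At a given state, let $W$ equal $u(X')$ with probability $\gamma$, where $X'$ is drawn from $Q$, and equal $M$ otherwise. Then $\mathbb EW=M-\gamma Qf\ge u-\ell$. So

$$(\mathbb EW)^2\ge u^2+2u(\mathbb EW-u)\ge u^2-4M\ell.$$

It follows that

$$\gamma\sigma_Q^2(f)\le\operatorname{Var}W\le\gamma Qu^2-u^2+(1-\gamma)M^2+4M\ell.$$

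Apply $G_Q$ and use $G_Q(\gamma Qu^2-u^2)=-u^2\le0$. The second bound follows by Cauchy–Schwarz, since the rows of $G_Q$ sum to $H$. ∎

**Proof of Theorem 1.** Define

$$e_k=V_k-V^*,\qquad s_k=\gamma(\bar P_k-P)V_k,\qquad g(x,a)=V^*(x)-r(x,a)-\gamma(PV^*)(x,a)\ge0.$$

The Bellman equation of $\bar P_k$ becomes

$$e_k(x)=\max_a\,(\gamma Pe_k+s_k-g)(x,a),\tag{B.1}$$

and $\pi_k$ attains the maximum. For a policy $\pi$ and a function $u(x,a)$, let $G^\pi u$ be the value of $\pi$ under $P$ with reward $u$. Then $G^\pi g=V^*-V^\pi$. Our potential is

$$N_k=\max_{\pi,x}\ G^\pi\big(|s_k|-\tfrac23g\big)(x).$$

By (B.1), $e_k=G^{\pi_k}(s_k-g)\le N_k$. Since $g$ vanishes along an optimal policy $\pi^*$, also $e_k\ge G^{\pi^*}s_k\ge-N_k$. Thus $\|e_k\|_\infty\le N_k$.

Fix $\pi$ and let $\Gamma=G^\pi g$. For $j\ge0$, equation (B.1) shows that Lemma 2 applies to $e_j$ with $Q=P^\pi$, $M=N_j$ and $\ell=(g+|s_j|)^\pi$. Here $G_Q\ell\le N_j+\frac53\Gamma$. Using Lemma 1 and (F2),

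$$G^\pi\big|\gamma(\bar P_k-P)e_j\big|\le2\eta\sqrt{5N_j^2+\tfrac{20}3N_j\Gamma}+2\eta^2N_j\le5\eta N_j+3\eta\Gamma.\tag{B.2}$$

In the last step we bounded the square root by $\sqrt5N_j+\frac32\Gamma$ and used $2\sqrt5+2\eta\le5$.

For $k\ge1$, (F1) gives $s_k=\gamma(\bar P_k-P)(e_k-e_{k-1})$. Hence

$$G^\pi|s_k|\le5\eta(N_k+N_{k-1})+6\eta\Gamma.$$

Since $6\eta\le\frac23$, we obtain $N_k\le5\eta(N_k+N_{k-1})$, that is, $N_k\le\rho N_{k-1}$.

For $k=0$, write $s_0=\gamma(\bar P_0-P)(e_0+V^*)$. Lemma 2 applies to $V^*$ with $M=V_{\max}$ and $\ell=\|r\|_\infty$. Together with Lemma 1, it gives $G^\pi|\gamma(\bar P_0-P)V^*|\le5\eta V_{\max}$. By (B.2), $N_0\le5\eta(N_0+V_{\max})$. Therefore $N_k\le\rho^{k+1}V_{\max}$ for all $k$.

Finally, $G^{\pi_k}g=G^{\pi_k}s_k-e_k\le\frac23G^{\pi_k}g+2N_k$, so $0\le V^*-V^{\pi_k}\le6N_k$. ∎

## C Proofs for Section 4

Let $T=d+1$. A *signal* is a function on the phases $\mathbb Z_T$, which we also read as a periodic sequence in $k$. Set

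$$\omega=9(1-\gamma),\qquad\mu=\frac{\gamma\omega}{1-\gamma+\gamma\omega},\qquad\kappa=\frac{24}{25},\qquad\theta=1.02.$$

For $\gamma\ge0.9$ we have $\omega\le0.9$, $0.89\le\mu<1$ and $\gamma\mu\kappa\ge0.769$.

We call a row *exact* if $\hat P=P$ in that row. Such a row is never changed by (P1). The correction of any row depends only on the span of the basis restricted to the support of the model row. The state $o$ is absorbing and exact with reward zero, so $V_k(o)=0$ for all $k$.

### C.1 Gates

A *gate* is a state $x$ together with a finite set of *input* states $y$. Each input has an intended signal $f_y\in[-1,1]^T$ and a weight $w_y>0$, with $\sum_yw_y\le6$. The gate has reward $12(1-\gamma+\gamma\omega)$. Under both $P$ and $\hat P$, it stays in place with probability $1-\omega$. With the remaining probability:

- under $P$, it moves to $o$;
- under $\hat P$, it moves to an input or to $o$ in proportion to the weights, where $o$ has weight $1/24$.

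Thus $V^*(x)=12$, and the KL error of the row is at most $\omega\log145\le5\omega=45(1-\gamma)$.

Write $z_j=V_j(x)$. Let $q$ be the corrected row at iteration $k$, and let $\delta=q(x)-(1-\omega)$. The constraints and the Bellman equation at $x$ read

$$\delta z_j+\sum_yq(y)V_j(y)=0\qquad(k-d\le j<k),\tag{C.1}$$

$$z_k-12=\frac\mu\omega\Big(\delta z_k+\sum_yq(y)V_k(y)\Big).\tag{C.2}$$

**Lemma 3.** *If $|V_k(y)|\le1$ for all inputs $y$, then $z_k>0$.*

**Proof.** Fact (F2), applied to this row, gives $\sqrt{1-q(x)}\le\sqrt\omega+\sqrt{5\omega}$. So $1-q(x)\le11\omega$. The Bellman equation then gives $(1-\gamma q(x))z_k\ge12\gamma\omega-11\gamma\omega>0$. ∎

We now specify the inputs. For a nonempty $B\subset\mathbb Z_T$ of size $n$, let $m=\lceil n/3\rceil$. Let $v=(m-1)/(n-m)$, with $v=0$ if $m=1$. Since $n-m\ge2(m-1)$, we have $0\le v\le\frac12$. To each $S\subset B$ of size $m$, assign the signal and weight

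$$f^{B,S}=\mathbf 1_S-v\mathbf 1_{B\setminus S},\qquad w=\binom{n-1}{m-1}^{-1}.$$

These have three properties.

1. The entries of $f^{B,S}$ are at most $1$ and sum to $1$.
2. The total weight is $n/m\le3$, and the sets containing a given $k\in B$ have total weight $1$.
3. The average of $f^{B,S}$ over $S\ni k$ is $\mathbf 1_{\{k\}}$. Indeed, its entry at $k$ is $1$, and its other entries on $B$ are equal and sum to zero.

For a partition of $\mathbb Z_T$ into nonempty blocks $B_+$ and $B_-$, the *partition gate* has inputs $Y_+$ with signals $f^{B_+,S}$ and inputs $Y_-$ with signals $-f^{B_-,S}$. Let $a=\mathbf 1_{B_+}-\mathbf 1_{B_-}$.

**Lemma 4.** *Suppose the inputs of a partition gate follow their signals at iterations $k-d,\dots,k$, and $z_{k-d},\dots,z_{k-1}>0$. If the block containing the phase of $k$ has at least two elements, then $z_k=12+\mu\kappa\,a(k)$.*

**Proof.** The window contains each phase other than $k$ exactly once. Sum (C.1) over $B_+\setminus\{k\}$, and separately over $B_-\setminus\{k\}$. Both sets are nonempty. By property 1, there are $Z_+,Z_->0$ such that

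$$\delta Z_++\sum_{y\in Y_+}q(y)\big(1-f_y(k)\big)=0,\qquad\delta Z_--\sum_{y\in Y_-}q(y)\big(1+f_y(k)\big)=0.$$

Every term in the two sums is nonnegative. The first equation gives $\delta\le0$ and the second gives $\delta\ge0$. So every feasible $q$ has $\delta=0$, and has $q(y)=0$ unless the set $S$ of $y$ contains $k$.

Among distributions with these two properties, the KL minimizer divides the mass $\omega$ between $o$ and the surviving inputs in proportion to their weights. This distribution is feasible by property 3, so it is the corrected row. By property 2, the surviving inputs receive total mass $\kappa\omega$. Each of them has value $a(k)$, and (C.2) gives the claim. ∎

The next lemma says that the gates can reproduce their own inputs with a gain.

**Lemma 5.** *For every $T\ge2$, there are a finite set $\mathcal F$ of signals, a finite family of gates with input signals in $\mathcal F$, and an output signal $z^x$ for each gate $x$, such that:*

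*(a) If the inputs of $x$ follow their signals from iteration $k_0\ge0$ on, then $V_k(x)=z^x(k)$ for all $k\ge k_0+2d$, regardless of the earlier iterates.*

*(b) $|z^x(k)-12|\ge0.3$ at every phase.*

*(c) Every $f\in\mathcal F$ can be written as*

$$\theta f=c_f+\gamma\sum_xt_{f,x}z^x,\qquad c_f\in\mathbb R,\quad t_{f,x}\ge0,\quad\sum_xt_{f,x}\le1.$$

*Moreover, at some phase, $|z^x-12|\le1$ for all $x$ with $t_{f,x}>0$.*

**Proof.** In each case below, $\mathcal F$ is the set of input signals of the chosen gates. Under the hypothesis of (a), Lemma 3 gives $z_k>0$ for all $k\ge k_0$.

*Case $T\ge4$.* Take all partition gates whose two blocks have size at least two. Lemma 4 gives (a) and (b), with $z^x=12+\mu\kappa a$.

Every input signal is a linear combination of indicators of sets with sizes in $[2,T-2]$, with coefficients of total absolute value at most $\frac32$. For $m\ge2$, this is the definition of $f^{B,S}$. For $m=1$, take distinct phases $i,j,l$ and use

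$$\mathbf 1_{\{i\}}=\tfrac12\big(\mathbf 1_{\{i,j\}}+\mathbf 1_{\{i,l\}}-\mathbf 1_{\{j,l\}}\big).\tag{C.3}$$

Now $\mathbf 1_{B_+}=(1+a)/2$, and exchanging the blocks negates $a$. So every input signal is a constant plus a nonnegative combination of the patterns $a$, with total coefficient at most $\frac34$. Since $\frac34\theta=0.765\le\gamma\mu\kappa$, part (c) follows.

*Case $T=3$.* Take all six partition gates. Their input signals have the form $\pm\mathbf 1_{\{j\}}$. Consider the gate whose singleton block $\{i\}$ has sign $s$. By Lemma 4, from iteration $k_0+2$ on, it outputs $12-s\mu\kappa$ at the other two phases.

Let $k\ge k_0+4$ have phase $i$. The window is the same for all such $k$, and hence so is $z_k$. Put $t=s\delta$, and let $y_j$ be the input that spikes at phase $j$. By (C.1), $q(y_j)=tz_j$ for the two other phases, so $t\ge0$. The states $y_i$ and $o$ agree on the window, so they share the remaining mass in the ratio $24:1$. As $z_j\le13$, this gives $q(y_i)\ge\kappa(\omega-27t)_+$.

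By (C.2), $u:=s(z_k-12)=\frac\mu\omega(tz_k+q(y_i))\ge0$. If $u<1$, then $z_k\ge11$ and

$$u\ge\frac\mu\omega\big(11t+\kappa(\omega-27t)_+\big)\ge\frac{11}{27}\mu\ge0.3.$$

So $u\ge0.3$ in either case. The output is a constant plus $s(u+\mu\kappa)\mathbf 1_{\{i\}}$, and $\gamma(u+\mu\kappa)\ge1.03\ge\theta$. This proves (a)–(c), with one gate for each $f$.

*Case $T=2$.* Take one gate with a single input $y$ of weight $1$ and signal $\mathbf 1_{\{0\}}$. At even $k\ge k_0+1$, the model row already satisfies (C.1), so $z_k=12+\mu\kappa$.

At odd $k\ge k_0+2$, put $t=-\delta=q(y)/z_{k-1}$, where $z_{k-1}\in[12,13]$. From $q(y)+q(o)=\omega+t$ we get $t\le\omega/11$. Hence the ratio of $q$ to the model row is at least $1/6$ at $x$ and at most $28$ at $o$.

The target expectation $(1-\omega)z_{k-1}$ lies strictly between the extreme values of $V_{k-1}$ on $\{x,y,o\}$. So this ratio is proportional to $e^{\lambda V_{k-1}}$ for some real $\lambda$. The preceding bounds give $e^{\lambda z_{k-1}}\ge1/168$, and thus $e^\lambda\ge\frac12$. Then $q(y)=24e^\lambda q(o)\ge q(o)$, so $q(y)\ge\omega/2$ and $t\ge\omega/26$.

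By (C.2), $u:=12-z_k=\frac\mu\omega tz_k$. If $u<1$, then $u\ge\frac{11}{26}\mu\ge0.3$. The output is a constant plus $(u+\mu\kappa)\mathbf 1_{\{0\}}$, and we conclude as for $T=3$. ∎

### C.2 Reaching the orbit from zero initialization

**Lemma 6.** *For every $J$, there is a closed set of states with KL error at most $1-\gamma$ that contains states $c_j^\pm$, $0\le j\le J$, such that zero-initialized MoCoVI has*

$$V_k(c_j^\pm)=\pm\nu_j\mathbf 1\{k\ge j\},\qquad\nu_j\in(0,1].$$

*On this set, $|V^*|\le1$, and $V_k=V^*$ for $k\ge J$.*

**Proof.** The states $c_0^\pm$ are exact, have reward $\pm1$, and move to $o$. All other rewards are zero. Let $\tau=1-\gamma$.

Given $c_j^\pm$, add states $b_j^\pm$. The state $b_j^\pm$ moves to $c_j^\pm$ with probability $\frac12$ under $P$ and $\frac12+\tau$ under $\hat P$, and otherwise to $o$. Its KL error is $-\frac12\log(1-4\tau^2)\le\tau$.

For $k\le j$, the window vanishes on both successors, so this row is uncorrected. For $k>j$, the constraint from $V_{k-1}$ determines the row exactly. Therefore

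$$V_k(b_j^\pm)=\pm\gamma\nu_j\big((\tfrac12+\tau)\mathbf 1\{k\ge j\}-\tau\mathbf 1\{k\ge j+1\}\big).$$

Let $c_{j+1}^\pm$ be exact. It moves to $b_j^\mp$ with probability $\frac12$, to $c_j^\pm$ with probability $\frac\gamma2(\frac12+\tau)$, and otherwise to $o$. It has the required values, with $\nu_{j+1}=\gamma^2\tau\nu_j/2$. From iteration $J$ on, all corrected rows in this set equal the true rows. ∎

**Proof of Theorem 2.** Take the states of Lemma 6 with $J=2d$. Add layers $l=0,\dots,L$ with amplitudes $\alpha_l=\theta^{l-L}$, where $L$ is chosen below. Layer $l$ has an exact state $y_{l,f}$ for each $f\in\mathcal F$. It also has a copy $x_l$ of each gate of Lemma 5, with these states as inputs and with its reward multiplied by $\alpha_l$. Scaling the basis does not change (P1), so Lemma 5 applies to layer $l$ with all values multiplied by $\alpha_l$.

*Layer zero sustains the oscillation.* Consider a gate $x$ of amplitude one, with zero initialization, whose inputs follow their signals from iteration $0$ on. The correction and the Bellman equation at $x$ determine its values $\tilde z_k^x$ recursively. By Lemma 5, the sequence

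$$\Delta_f(k)=f(k)-\theta^{-1}\Big(c_f+\gamma\sum_xt_{f,x}\tilde z_k^x\Big)$$

vanishes for $k\ge2d$. It is therefore a linear combination of the steps $\mathbf 1\{k\ge j\}$ with $0\le j\le2d$. The coefficients do not depend on $L$. So for $L$ large enough, there are $p_{f,j}^\pm\ge0$ with sum at most $0.01$ such that

$$\alpha_0\Delta_f(k)=\gamma\sum_{j,\pm}p_{f,j}^\pm V_k(c_j^\pm)\qquad(k\ge0).$$

Give $y_{0,f}$ the reward $\alpha_0c_f/\theta$. Let it move to $x_0$ with probability $t_{f,x}/\theta$, to $c_j^\pm$ with probability $p_{f,j}^\pm$, and otherwise to $o$. This is a valid row because $1/\theta+0.01<1$.

We claim that $V_k(y_{0,f})=\alpha_0f(k)$ and $V_k(x_0)=\alpha_0\tilde z_k^x$ for all $k\ge0$. Suppose this holds before iteration $k$. Then the corrected gate rows are the ones that define $\tilde z_k^x$, and the claimed values satisfy the Bellman equations of $\bar P_k$ on layer zero. This layer and the states of Lemma 6 form a closed set, on which the solution is unique. The claim follows by induction.

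*The other layers amplify it.* For $l\ge1$, give $y_{l,f}$ the reward $\alpha_{l-1}c_f$. Let it move to $x_{l-1}$ with probability $t_{f,x}$, and otherwise to $o$. By Lemma 5 and induction on $l$,

$$V_k(y_{l,f})=\alpha_lf(k)\quad(k\ge2dl),\qquad V_k(x_l)=\alpha_lz^x(k)\quad(k\ge2d(l+1)).$$

Thus the iterates are eventually periodic. Since $\alpha_L=1$, every gate in the last layer has $|V_k(x_L)-V^*(x_L)|\ge0.3$ for all large $k$.

*Size of the value function.* We have $V^*(x_l)=12\alpha_l$. The row of $y=y_{l,f}$ is exact, so $V_k(y)-V^*(y)=\gamma\big(P(V_k-V^*)\big)(y)$. Evaluating at a large $k$ with the phase given by Lemma 5(c) shows that $|V^*(y)|\le2$. Hence $\|V^*\|_\infty=12$. Every row has KL error at most $45(1-\gamma)$, which proves the PE statement.

*Control.* Add a disjoint copy of the problem with negated rewards. Its iterates are $-V_k$. Let all three actions act identically at the existing states. Fix a gate $x_L$, and add one exact state with the following actions:

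- move to $x_L$ with reward $-12\gamma$;
- move to the copy of $x_L$ with reward $12\gamma$;
- move to $o$ with reward $0.2$.

Their true values are $0$, $0$ and $0.2$. For all large $k$, one of the first two has value at least $0.3\gamma>0.2$ in the corrected model. So $\pi_k$ loses $0.2=\|V^*\|_\infty/60$ at this state. ∎

**Proof of Proposition 1.** Use $m=1$ for every block, so that the input signals are the $2T$ signals $\pm\mathbf 1_{\{i\}}$. Keep only the partition gates in which one block is $\{i,i+1\}$ or $\{i,i+2\}$. There are at most $4T$ of them.

The total input weight of a gate is now $T$, so its KL error is $\omega\log(24T+1)$. Lemma 4 did not use the bound on the total weight. Identity (C.3) with $j=i+1$ and $l=i+2$ gives the representation in Lemma 5(c).

Build layer zero alone, with amplitude one and without the states of Lemma 6. Including $o$, this uses at most $6T+1$ states. Initialize with $V_j(y_f)=f(j)$ and $V_j(x)=z^x(j)>0$ for $-d\le j<0$, and with $V_j(o)=0$. By the proof of Lemma 4 and uniqueness of the Bellman solution, these formulas hold for all $j\ge0$. ∎

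### C.3 The regularized iteration

**Proof of Proposition 2.** Write $\tilde O(\beta^2)$ for $O(\beta^2\log^c(1/\beta))$. In this proof, constants may depend on the problem and on $K$.

Fix a model row $\hat p$ and work on its support. Let $q^*$ solve (P1) with constraints $\Phi q=\psi$. Let $q'$ solve (P2) with data $\Phi',\psi'$ within $\zeta$ of $\Phi,\psi$, where $\beta^2\le\zeta=\tilde O(\beta^2)$. We show that $\|q'-q^*\|=\tilde O(\beta^2)$.

Put $R=\|\Phi'q'-\psi'\|_2$. By Hoffman (1952), the distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. So some feasible $q$ lies within $C(R+\zeta)$ of $q'$. The modulus of continuity of $t\log t$ gives

$$D_{\rm KL}(q^*\|\hat p)\le D_{\rm KL}(q\|\hat p)\le D_{\rm KL}(q'\|\hat p)+C(R+\zeta)\log(1/\beta).$$

Comparing $q'$ with $q^*$ in (P2) yields $R^2\le C\zeta^2+C\beta^2(R+\zeta)\log(1/\beta)$. Hence $R=\tilde O(\beta^2)$.

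The optimality condition of (P2) gives $q'\propto\hat p\,e^{\lambda^\top\Phi'}$ with $\|\lambda\|_2=2R/\beta^2$, which is polylogarithmic in $1/\beta$. So $\tilde q\propto\hat p\,e^{\lambda^\top\Phi}$ is within $\tilde O(\beta^2)$ of $q'$. It solves (P1) for the target $\Phi\tilde q=\psi+\tilde O(\beta^2)$.

It remains to see that, for fixed $\Phi$, the solution of (P1) is Lipschitz in the target. Let the rows of $A$ be a maximal independent subset of the constant function and the rows of $\Phi$. In the relative interior of the feasible targets, the derivative of the solution is $DA^\top(ADA^\top)^{-1}$, where $D$ is the diagonal matrix of the solution. These matrices are bounded uniformly over positive diagonal $D$ (Stewart, 1989). The solution is continuous up to the boundary, by Hoffman's bound and strict convexity. This proves $\|q'-q^*\|=\tilde O(\beta^2)$.

The value function is Lipschitz in the kernel and the reward. Induction on $k\le K$ now gives $\|V_k^\beta-V_k\|_\infty=\tilde O(\beta^2)$. ∎

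## D Proofs for Section 5

Here $C$ denotes absolute constants, and $b=1+\eta^2$. Let $\mathcal Q$ be the set of stochastic matrices whose rows are within Hellinger distance $\epsilon$ of those of $P$. By (F2), it contains every corrected model. Define the norm

$$\|f\|_{\mathcal Q}=\sup_{Q,Q'\in\mathcal Q}\big\|G_Q|f-\gamma Q'f|\big\|_\infty.$$

Taking $Q'=Q$ shows that $\|f\|_\infty\le\|f\|_{\mathcal Q}$. Lemma 2 gives $G_Q(\gamma\sigma_Q^2(f))\le5\|f\|_{\mathcal Q}^2$ for all $Q\in\mathcal Q$.

**Lemma 7.** *If some $Q'\in\mathcal Q$ satisfies $G_Q|f-\gamma Q'f|\le R$ for all $Q\in\mathcal Q$, then $\|f\|_{\mathcal Q}\le CbR$. Consequently, if $\bar P_kU=PU$, then*

$$\|V_k-V^*\|_{\mathcal Q}\le Cb\,\|U-V^*\|_{\mathcal Q}.\tag{D.1}$$

**Proof.** Taking $Q=Q'$ gives $\|f\|_\infty\le R$. For $Q,Q''\in\mathcal Q$, apply Lemma 1 to the pairs $(Q,Q')$ and $(Q,Q'')$ with $\delta=2\epsilon$. This gives $|(Q''-Q')f|\le8\epsilon\sigma_Q(f)+16\epsilon^2R$. By Lemma 2 with $\ell=|f-\gamma Qf|$,

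$$\|f\|_{\mathcal Q}\le R+8\eta\sqrt{R^2+4R\|f\|_{\mathcal Q}}+16\eta^2R.$$

Solving this inequality proves the first claim.

For the second, $e_k=V_k-V^*$ satisfies $e_k-\gamma\bar P_ke_k=\gamma(P-\bar P_k)(U-V^*)$. So the first claim applies with $Q'=\bar P_k$ and $R=2\|U-V^*\|_{\mathcal Q}$. ∎

**Proof of Theorem 3.** Consider iterations $i+1,\dots,i+m$ that share the same restart index $k_0\le i$. Their bases are increasing, and the basis at iteration $j$ contains $V_i,\dots,V_{j-1}$. Below, $j$ ranges over the $n=m-1$ indices with $i<j<i+m$.

Let $w_j=V_j-V_i$. By (D.1), $\|w_j\|_{\mathcal Q}\le W:=Cb\|e_i\|_{\mathcal Q}$. By (F1),

$$e_j-\gamma Pe_j=\gamma(\bar P_j-P)V_j=\gamma(\bar P_j-\bar P_{j+1})w_j.$$

Let $\delta_j=h(\bar P_j,\bar P_{j+1})$, taken row by row. By (F3), $\sum_j\delta_j^2\le\epsilon^2$. For any $Q\in\mathcal Q$, the two parts of Lemma 1 give

$$|e_j-\gamma Pe_j|\le\delta_j\big(2\gamma\sigma_Q(w_j)+10\epsilon W\big).$$

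Let $U$ be the average of the $V_j$, and let $\bar e=U-V^*$. Cauchy–Schwarz over $j$ and over the entries of a row of $G_Q$ yields

$$G_Q|\bar e-\gamma P\bar e|\le\frac\eta{\sqrt n}\big(2\sqrt5+10\eta\big)W\le\frac{Cb^2}{\sqrt n}\|e_i\|_{\mathcal Q}.$$

Lemma 7 with $Q'=P$ gives $\|\bar e\|_{\mathcal Q}\le Cb^3n^{-1/2}\|e_i\|_{\mathcal Q}$. The function $U$ lies in the span of the basis at iteration $i+m$, so (D.1) gives

$$\|e_{i+m}\|_{\mathcal Q}\le Cb^4n^{-1/2}\|e_i\|_{\mathcal Q}\le\tfrac12\|e_i\|_{\mathcal Q},$$

once the constant in the definition of $m$ is large enough. The same bound holds for any longer block within one restart period.

Divide each restart period into consecutive blocks with lengths between $m$ and $2m$. The error halves over each block. By (D.1), every iterate inside a block has error at most $Cb$ times the error at the start of that block.

Finally, $V^*-\gamma PV^*=r$, so Lemma 7 gives $\|V^*\|_{\mathcal Q}\le CbV_{\max}$. Then (D.1) with $U=0$ gives $\|e_0\|_{\mathcal Q}\le Cb^2V_{\max}$. At least $k/(2m)-1$ blocks are complete by iteration $k$, which proves the theorem. ∎
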